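# Solvability of Systems of Equilibrium and Fixed Point Problems from Inexact Evaluations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We determine when any algorithm at all can approximate a common fixed point of $m$ self-mappings of a closed convex subset $E$ of a separable Hilbert space, if the residuals $x-T_ix$ are evaluated inexactly. Suppose that an evaluation returns an orthogonal truncation $v$ of the residual, and that the discarded part is only known to have norm at most $\omega(\|v\|)$, where $\omega$ is nondecreasing. Put $\kappa=\liminf_{t\downarrow0}\omega(t)/t$. If $E$ is boundedly compact, or $\kappa=0$, or $m=1$ and $\kappa<\infty$, then one deterministic algorithm converges strongly to the viscosity solution of every consistent system of continuous pseudocontractions. In all other cases every algorithm, even one that tosses coins, almost surely fails to converge weakly to a solution for some consistent nonexpansive system and some admissible evaluations. For nonexpansive mappings and arbitrary errors of a fixed relative size $\sigma\in(0,1)$, a convergent algorithm exists if and only if $m=1$ or $E$ is boundedly compact. We also obtain impossibility theorems for equilibrium problems given by bifunction values and for the feasibility problem with two affine subspaces.

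## 1. Introduction

Throughout, $H$ is a real separable Hilbert space and $E\subset H$ is nonempty, closed, and convex. The fixed point set of a mapping $T$ is written $F(T)$. We call $E$ *boundedly compact* if its closed bounded subsets are compact.

**Definition 1.1.** A mapping $T:E\to E$ is

(1) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in E$;

(2) *pseudocontractive* if its *residual* $R=I-T$ satisfies $\langle Rx-Ry,x-y\rangle\ge0$ for all $x,y\in E$.

A *system of size $m$* is a family $T_1,\dots,T_m:E\to E$ of continuous pseudocontractions that is consistent, that is,
$$\Theta:=F(T_1)\cap\dots\cap F(T_m)\ne\emptyset. \tag{1.1}$$
We write $R_i=I-T_i$, and we call the system nonexpansive if every $T_i$ is.

For a bifunction $\Phi:E\times E\to\mathbb R$, the *equilibrium problem* [1] asks for $x\in E$ with $\Phi(x,y)\ge0$ for all $y\in E$. Its solution set is $\mathrm{EP}(\Phi)$. Under the usual monotonicity assumptions, equilibrium problems, their generalized mixed versions, and variational inequalities become fixed point problems through resolvents and projections.

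Kumam and Jaiboon [2] treated a system of five such problems: a fixed point problem for a strict pseudocontraction, two variational inequalities, and two generalized mixed equilibrium problems. With constant step sizes, their scheme has the form
$$k_n=\sum_{i=1}^5\alpha_n^{(i)}T_ix_n,\qquad x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)k_n. \tag{1.2}$$
Here the $T_i$ are nonexpansive, $f$ is a contraction, and $A$ is strongly positive. The operator $G=A-\gamma f$ is Lipschitz continuous and strongly monotone [3]. The goal is strong convergence to the *viscosity solution*, the unique $q\in\Theta$ with
$$\langle Gq,p-q\rangle\ge0,\quad\forall p\in\Theta. \tag{1.3}$$
By a lemma of Bruck [4], a convex combination of the $T_i$ with positive weights has fixed point set $\Theta$. So, with exact evaluations, a nonexpansive system reduces to a single mapping.

In infinite dimensions, however, $T_ix$ is usually available only through a discretization. We ask what such an evaluation has to guarantee for a convergent method to exist.

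**Definition 1.2.** Let $\omega:[0,\infty)\to[0,\infty]$ be nondecreasing, and put
$$\kappa=\liminf_{t\downarrow0}\frac{\omega(t)}t. \tag{1.4}$$
A *query* is a triple $(i,x,V)$, where $1\le i\le m$, $x\in E$, and $V\subset H$ is a finite-dimensional subspace. An *$\omega$-routine* for a system assigns to each query an *answer* $v\in H$ whose error $e=R_ix-v$ satisfies
$$e\perp V,\qquad e\perp v,\qquad\|e\|\le\omega(\|v\|). \tag{1.5}$$
Thus $v$ is the orthogonal projection of $R_ix$ onto a subspace containing $V$.

**Special Examples**

(1) If $\omega\equiv0$, the evaluations are exact.

(2) If $\omega\equiv\infty$, the Galerkin answer $v=P_VR_ix$ is admissible. It consists of finitely many scalar products.

(3) If $\omega(t)=Kt$, the answer captures a fixed fraction of the residual: $\|v\|\ge(1+K^2)^{-1/2}\|R_ix\|$. Guarantees of this kind underlie adaptive methods for coercive equations [5, 6].

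**Definition 1.3.** At each step $n=1,2,\dots$, an *algorithm* tosses a fair coin, poses one query, receives the answer, and outputs a point $x_n\in H$. Queries and outputs are arbitrary functions of the tosses and answers obtained so far. The algorithm knows $E$, $m$, $G$, and the error bound. It is *deterministic* if it ignores the tosses.

A method with finitely many evaluations per iteration fits this definition by repeating its last iterate. Line searches, inner loops, adaptive refinement, and unlimited memory are therefore allowed.

Convergence under errors is classical when the errors can be prescribed to be summable; see Rockafellar [7], Xu [8], and Combettes [9]. Solodov and Svaiter [10] obtained strong convergence with a constant relative error in the proximal equation, but their method uses exact points of the graph of the operator.

On the negative side, the examples of Hundal [11], Bùi and Combettes [12], and Bauschke and Tung [13] concern particular methods, which still converge weakly. Seidman [14] showed that least-squares discretization of an ill-posed equation may diverge. Closer to our question is Bakushinskii's theorem [15] that an ill-posed equation cannot be regularized without knowing the noise level. Also related are Neumann's classification [16] of fixed point problems for mappings given to any requested accuracy, and the solvability complexity index [17]. In our setting the error bound is known and may vanish with the residual. We know of no earlier result that finds the threshold of solvability in this setting or separates systems from single mappings.

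In this paper we find that threshold. If $E$ is not boundedly compact, Theorem 3.1 gives the following classification.

| | $\kappa=0$ | $0<\kappa<\infty$ | $\kappa=\infty$ |
|---|---|---|---|
| one mapping | solvable | solvable | unsolvable |
| two or more mappings | solvable | unsolvable | unsolvable |

Here "solvable" means that one algorithm always converges strongly to the exact solution of (1.3). "Unsolvable" means that no algorithm always converges even weakly to some point of $\Theta$. Theorem 3.5 treats relative errors with no orthogonality, and Theorem 3.6 treats two affine subspaces.

The negative proofs use two familiar devices: a resisting oracle that hides new orthogonal directions [18], and a switching argument from the theory of identification in the limit [19]. The positive proofs involve searches through a dense sequence, and we make no claim about their efficiency.

## 2. Preliminaries

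Fix a dense sequence $\{d_j\}$ in $E$. From now on, $G:E\to H$ is any Lipschitz continuous operator that is strongly monotone with constant $c>0$.

**Lemma 2.1** (see [20]). *If $S:E\to E$ is continuous and $\langle Sx-Sy,x-y\rangle\le a\|x-y\|^2$ on $E$ for some $a<1$, then $S$ has a unique fixed point.*

**Lemma 2.2** (see [4, 21]). *(a) A finite or countable convex combination, with positive weights, of nonexpansive mappings having a common fixed point is nonexpansive. Its fixed points are exactly their common fixed points.*

*(b) If $S:E\to E$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Sx_n\to0$, then $x\in F(S)$.*

**Lemma 2.3.** *Let $T:E\to E$ be a continuous pseudocontraction and $R=I-T$. For $u\in E$ and $\mu>0$, there is a unique $x_\mu\in E$ with $Rx_\mu=\mu(u-x_\mu)$. The mapping $J:u\mapsto x_1$ is nonexpansive, $F(J)=F(T)$, and*
$$\|u-Ju\|\le2\|u-x\|+\|Rx\|,\quad\forall u,x\in E. \tag{2.1}$$
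*If $F(T)\neq\emptyset$, then $\mu\mapsto\|Rx_\mu\|$ takes every value in $(0,\|Ru\|)$.*

*Proof.* Apply Lemma 2.1 to $x\mapsto(\mu u+Tx)/(1+\mu)$. Since $R$ is monotone,
$$\mu\|x-x_\mu\|\le\|Rx+\mu(x-u)\|,\quad\forall x\in E. \tag{2.2}$$
For $\mu=1$, this gives (2.1) and, with $x=Ju'$, the nonexpansiveness of $J$. The identity $F(J)=F(T)$ is immediate.

Taking $x=u$ in (2.2) gives $\|x_\mu-u\|\le\|Ru\|/\mu$, so $Rx_\mu\to Ru$ as $\mu\to\infty$. Taking $x=x_\nu$ gives $\mu\|x_\nu-x_\mu\|\le|\mu-\nu|\,\|Ru\|/\nu$, so $x_\mu$ is continuous in $\mu$. Taking $x\in F(T)$ shows that $\{x_\mu\}$ is bounded, so $Rx_\mu\to0$ as $\mu\to0$. □

For a system, let $J_i$ be the mapping associated with $T_i$ by Lemma 2.3, and put
$$\Delta(x)=\max_i\|x-J_ix\|.$$
The set $\Theta=\bigcap_iF(J_i)$ is closed and convex, and $\Delta(x)\le\max_i\|R_ix\|$ by (2.1).

A *corrector* is a deterministic procedure that, given $u\in E$ and $\varepsilon>0$, stops after finitely many queries and returns $y\in E$ with
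$$\Delta(y)\le\varepsilon,\qquad\|y-u\|\le C\operatorname{dist}(u,\Theta)+\varepsilon, \tag{2.3}$$
where $C$ does not depend on $u$ or $\varepsilon$. The next lemma shows that the size of $C$ is irrelevant. Its last part is Mosco's stability argument [22].

**Lemma 2.4.** *Every corrector yields a deterministic algorithm that converges strongly to the solution $q$ of (1.3).*

*Proof.* At stage $n$, apply the corrector to $d_1,\dots,d_n$ with $\varepsilon=n^{-2}$. Let $Y_n$ be the set of returned points of norm at most $n$. By (2.3),
$$\limsup_{n\to\infty}\operatorname{dist}(q,Y_n)\le(1+C)\|d_j-q\|\quad\text{for every }j.$$
So $Y_n\ne\emptyset$ for large $n$, and there are $p_n\in Y_n$ with $p_n\to q$. Let $q_n$ solve the variational inequality for $G$ on the polytope $\operatorname{conv}Y_n$. The algorithm outputs the last $q_n$ computed, or $d_1$ if there is none yet.

Write $q_n=\sum_ja_jy_j$ as a convex combination of points of $Y_n$. Since $\|y_j-J_iq_n\|\le n^{-2}+\|y_j-q_n\|$, we have
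$$\|q_n-J_iq_n\|^2=\sum_ja_j\big(\|y_j-J_iq_n\|^2-\|y_j-q_n\|^2\big)\le n^{-4}+4n^{-1}. \tag{2.4}$$
Moreover,
$$c\|q_n-p_n\|^2\le\langle Gq_n-Gp_n,q_n-p_n\rangle\le\langle Gp_n,p_n-q_n\rangle. \tag{2.5}$$
Hence $\{q_n\}$ is bounded. Its weak cluster points lie in $\Theta$, by (2.4) and Lemma 2.2(b). By (1.3), the right side of (2.5) has upper limit at most $0$. Thus $q_n\to q$. □

The point $b$ in the next proof is a quasi-relative interior point in the sense of [23].

**Lemma 2.5.** *If $E$ is not boundedly compact, there are $o\in E$ and $\rho>0$ such that, for every finite-dimensional subspace $V$, some unit vector $w\perp V$ satisfies $o+\rho w\in E$.*

*Proof.* There are $\rho>0$ and $a_n,a\in E$ with $a_n\rightharpoonup a$ and $\|a_n-a\|\ge4\rho$. Choose $\beta_j>0$ with $\sum\beta_j=1$ and $\sum\beta_j\|d_j\|<\infty$. Put $b=\sum\beta_jd_j\in E$ and $o=(a+b)/2$.

A continuous linear functional that attains its maximum over $E$ at $b$ takes that value at every $d_j$, so it is constant on $E$. Therefore $P_Vb$ lies in the relative interior of $P_V(E)$. Choose a polytope in $E$ whose projection is a relative neighborhood of $P_Vb$. Since $P_V(a_n-a)\to0$, contracting this polytope towards $b$ gives, for large $n$, points $b_n\in E$ with
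$$b_n\to b,\qquad P_V(b_n-b)=-P_V(a_n-a).$$
Then $o_n=(a_n+b_n)/2\in E$ satisfies $o_n-o\perp V$ and $\|o_n-o\|\ge\rho$ for large $n$. Take $w=(o_n-o)/\|o_n-o\|$. □

## 3. Main Results

We begin with the classification for the routines of Definition 1.2.

**Theorem 3.1.** *Let $E$ be a nonempty closed convex subset of a real separable Hilbert space, and let $G:E\to H$ be Lipschitz continuous and strongly monotone. Let $m\ge1$, and let $\omega$ and $\kappa$ be as in Definition 1.2. The following statements are equivalent.*

*(i) $E$ is boundedly compact, or $\kappa=0$, or $m=1$ and $\kappa<\infty$.*

*(ii) Some deterministic algorithm converges strongly to the solution of (1.3), for every system of size $m$ and every $\omega$-routine.*

*(iii) Some algorithm converges weakly to a point of $\Theta$ with positive probability, for every nonexpansive system of size $m$ and every $\omega$-routine.*

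*Proof.* Clearly (ii) implies (iii). Steps 1–3 show that (i) implies (ii). Steps 4–6 show that (iii) fails when (i) fails.

*Step 1. Accuracy at a given level.*

Call a pair $(t,\theta)$ of positive numbers *attainable* if, for each $x\in E$, one can specify a finite-dimensional subspace $V_x$ such that every query $(i,x,V)$ with $V\supset V_x$ has the property
$$\|v\|\le t\ \Longrightarrow\ \|e\|\le\theta t. \tag{3.1}$$
If $\theta>\kappa$, there are arbitrarily small $t$ with $\omega(t)\le\theta t$. These pairs are attainable with $V_x=\{0\}$.

If $E$ is boundedly compact, every pair is attainable. Indeed, put $\theta'=\theta/(1+\theta)$. By compactness, choose $V_x$ so that $\operatorname{dist}(x-y,V_x)\le\theta't$ for all $y\in E$ with $\|x-y\|\le t$. By convexity,
$$\operatorname{dist}(x-y,V_x)\le\theta'\max\{t,\|x-y\|\},\quad\forall y\in E.$$
Take $y=T_ix$. If $\|v\|\le t$, then (1.5) gives $\|e\|=\operatorname{dist}(R_ix,V+\mathbb Rv)\le\theta'(t+\|e\|)$, which is (3.1).

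*Step 2. A search that terminates.*

Let $(t,\theta)$ be attainable, $u\in E$, and $1\le i\le m$. Run through $x=u,d_1,d_2,\dots$, pose the query $(i,x,V_x+\mathbb R(u-x))$, and stop as soon as
$$\|v\|\le t,\qquad\langle v,u-x\rangle\ge\frac t4\|u-x\|. \tag{3.2}$$
By (1.5), $\|v\|\le\|R_ix\|$ and $\langle v,u-x\rangle=\langle R_ix,u-x\rangle$.

If $\|R_iu\|\le t$, the search stops at $x=u$. Otherwise Lemma 2.3 provides $x_\mu\ne u$ with $\|R_ix_\mu\|=t/2$. At this point the strict inequalities
$$\|R_ix\|<t,\qquad\langle R_ix,u-x\rangle>\frac t4\|u-x\|$$
hold. By continuity they also hold at some $d_j$, so the search stops.

At the stopping point, $\|R_ix\|\le(1+\theta)t$. For $p\in\Theta$, monotonicity gives $\langle R_ix,x-p\rangle\ge0$, and so
$$\frac t4\|u-x\|\le\langle R_ix,u-p\rangle\le\langle v,u-p\rangle+\theta t\|u-p\|. \tag{3.3}$$

*Step 3. We claim that (i) provides a corrector.*

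Let $u\in E$ and $\varepsilon>0$ be given.

Suppose first that $m=1$ and $\kappa<\infty$. Take $\theta=\kappa+1$ and an attainable pair with $(1+\theta)t\le\varepsilon$. Return the point $x$ found in Step 2. Then $\Delta(x)\le\varepsilon$, and (3.3) gives $\|u-x\|\le4(1+\theta)\operatorname{dist}(u,\Theta)$.

Suppose next that $\kappa=0$ or that $E$ is boundedly compact. We use a relaxation method of Agmon's type [24]. For $\rho=\varepsilon,2\varepsilon,3\varepsilon,\dots$ in turn, put
$$D=\{x\in E:\|x-u\|\le\rho\},\qquad\theta=\frac{\varepsilon}{64\rho},\qquad u_0=u.$$
Choose an attainable pair $(t,\theta)$ with $t\le\varepsilon/4$, and an integer $N>(32\rho/\varepsilon)^2$.

Given $u_j\in D$, run the search of Step 2 from $u_j$ for every $i$. If all $m$ points found are within $\varepsilon/4$ of $u_j$, return $u_j$. In that case (2.1) gives $\Delta(u_j)\le\varepsilon/2+2t\le\varepsilon$. Otherwise take the final answer $v$ of a search that ended farther away, and put
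$$u_{j+1}=P_D\Big(u_j-\frac{\varepsilon}{32t}v\Big).$$
After $N$ such updates, pass to the next $\rho$.

If $p\in\Theta\cap D$, then (3.3) gives $\langle v,u_j-p\rangle\ge t\varepsilon/16-2\rho\theta t=t\varepsilon/32$. Hence
$$\|u_{j+1}-p\|^2\le\|u_j-p\|^2-(\varepsilon/32)^2,$$
and $N$ updates are impossible. So a point is returned for some $\rho\le\operatorname{dist}(u,\Theta)+\varepsilon$, and (2.3) holds with $C=1$.

In both cases, Lemma 2.4 gives (ii).

*Step 4. Construction of a system against a given algorithm.*

Assume that (i) fails. Then $E$ is not boundedly compact and $\kappa>0$, with $\kappa=\infty$ if $m=1$. Translating and rescaling does not change $\kappa$, so we may take $o=0$ and $\rho=1$ in Lemma 2.5. Fix an algorithm. We build the system and the routine together, in rounds.

To *create a coordinate* means to choose a unit vector $w\in E$ orthogonal to all vectors created earlier, and to the point and the subspace of every query posed so far. The coordinate is the functional $\langle\cdot,w\rangle$. It is given a *range*, which is a compact interval in $[0,\infty)$.

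Every answer $v$ given in the construction will be nonzero, so that $\omega(\|v\|)>0$. We create three kinds of objects.

- The $l$th *control* is a coordinate $s_l$ with range $[0,L_l]$, where $L_l=2^{-l-2}$.
- The $n$th *marker* is a coordinate with range $\{\gamma_n\}$. Here $0<\gamma_n\le2^{-n-2}$, and $\gamma_n\le2^{-n-2}\omega(\|v\|)$ for all earlier answers $v$.
- The $k$th *lock* is attached to a control $s_l$ and has a *target* $b_k\in\{0,L_l\}$. Put $h_k=s_l$ if $b_k=L_l$, and $h_k=L_l-s_l$ if $b_k=0$.

When the $k$th lock is created, choose positive numbers $\sigma_k\le1$, $\zeta_k\le2^{-k}\sigma_k$, and $\delta_k\le2^{-k}/3$, in this order, such that
$$\sigma_k\min\{t,1\}\le2^{-k-1}\omega(t),\quad\forall t\ge0, \tag{3.4}$$
$$\zeta_k\le2^{-k-2}\omega(\|v\|)\quad\text{for all earlier answers }v, \tag{3.5}$$
$$\min\{\delta_k,4t/\zeta_k\}\le2^{-k-1}\omega(t),\quad\forall t\ge0,\quad\text{if }m=1. \tag{3.6}$$
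Since $\omega$ is nondecreasing, $\kappa>0$ makes (3.4) possible, and $\kappa=\infty$ makes (3.6) possible.

A new lock is *closed*. It comes with a new coordinate $z_k$ of range $[0,\zeta_kL_l]$ and the affine function
$$g_k=z_k-\zeta_kh_k.$$
To *open* it, create a coordinate $y_k$ of range $[0,\zeta_kL_l/\sigma_k]$ and redefine
$$g_k=z_k-\zeta_kh_k-\sigma_ky_k.$$

The following definitions apply at each moment of the construction, and also to the final collection of objects. Let $Q$ be the set of sums $\sum_wt_ww$ over the created vectors, with each $t_w$ in its range. The right endpoints of the ranges add up to less than $1$, so $Q$ is a compact convex subset of $E$. Let $Q'$ be the face of $Q$ on which every $z_k$ is maximal. For $x\in H$, put
$$\bar x=P_Qx,\qquad\lambda_k=\delta_k\,g_k(\bar x)^+,\qquad S_1x=\bar x-\sum_k\lambda_k\nabla g_k,\qquad S_2x=P_{Q'}x, \tag{3.7}$$
where $a^+=\max\{a,0\}$. If $m\ge2$, take $T_1=S_1$ and $T_2=\dots=T_m=S_2$. If $m=1$, take $T_1=(S_1+S_2)/2$.

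We check that these are nonexpansive mappings into $Q$. Since $\|\nabla g_k\|^2\le3$, the mapping $U_kx=x-\frac13g_k(x)^+\nabla g_k$ is a convex combination of the identity and the projection onto $\{g_k\le0\}$. It decreases $z_k$ and increases $h_k$ and $y_k$ (if present), each by at most $g_k^+$. On $Q$ we have
$$g_k\le z_k,\qquad g_k\le L_l-h_k,\qquad g_k\le\zeta_kL_l/\sigma_k-y_k.$$
Hence $U_k(Q)\subset Q$. As $S_1=\big(I-\sum_k3\delta_k(I-U_k)\big)P_Q$, the assertion follows.

Enumerate the finite binary strings as $\pi_1,\pi_2,\dots$. Write $\mathbb P_l$ for probability conditioned on the tosses beginning with $\pi_l$. A lock $k$ on $s_l$ is *visited* if some output $x_j$ produced after its creation satisfies $|s_l(x_j)-b_k|<L_l/3$.

Round $n$ consists of the following operations.

(a) Create the control $s_n$ and a closed lock on it with target $L_n$.

(b) For each of the $2^n$ outcomes of the first $n$ tosses, the earlier answers determine the $n$th query. Regard all these queries as posed, and create the $n$th marker. Answer each new query $(i,x,V)$ by $x-T_ix$, using the current mappings. A repeated query receives its earlier answer.

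(c) For each $l\le n$, consider the closed lock on $s_l$. If its $\mathbb P_l$-probability of having been visited by step $n$ exceeds $3/4$, open it and create a closed lock on $s_l$ with the other target.

A new answer in round $n$ has $n$th marker coordinate $-\gamma_n$, so it is nonzero, as required. After all the rounds, (3.7) defines the final mappings. Queries that were never posed are answered exactly.

Each control has at most one lock that is never opened. Set the control equal to the target of that lock, or to $0$ if there is none, and make all $z_k$ and $y_k$ maximal. This gives a point of $Q'$ at which every $g_k\le0$. By Lemma 2.2(a), the final system therefore satisfies
$$\Theta=Q'\cap\bigcap_k\{g_k\le0\}\ne\emptyset. \tag{3.8}$$
If a lock $k$ on $s_l$ is never opened, then (3.8) forces $h_k=L_l$, that is, $s_l=b_k$ on $\Theta$.

*Step 5. We claim that the answers form an $\omega$-routine for the final system.*

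Fix a query $(i,x,V)$ that was answered by $v$ during the construction. Call an object *new* if it was created after that answer was first given, and *old* otherwise.

All new coordinates vanish at $x$. So the old coordinates of $\bar x$ never change, and its new coordinates other than markers are $0$. Consequently $\lambda_k=0$ for every new lock, and $\lambda_k$ keeps its value for every old lock.

The error $e$ is therefore a combination of new vectors. These are orthogonal to $V$, to $x$, and to the old vectors, so $e\perp V$ and $e\perp v$. The absolute values of its nonzero coefficients are at most

- $\gamma_n$, for a new marker;
- $\zeta_k$, for a new coordinate $z_k$;
- $\sigma_k\lambda_k$, for the coordinate $y_k$ of an old lock that was opened later. This occurs only if $i=1$.

By the choice of the markers and (3.5), the first two kinds add up to at most $\omega(\|v\|)/2$. It remains to prove, for the third kind, that
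$$\sigma_k\lambda_k\le2^{-k-1}\omega(\|v\|). \tag{3.9}$$

We work with the mappings at the time of the answer. For each coordinate $\xi$, the number $\xi(\bar x)$ is the point of its range nearest to $\xi(x)$, and $\xi(T_1x)$ lies in that range. Hence
$$|\xi(\bar x-T_1x)|\le|\xi(x-T_1x)|\le\|v\|. \tag{3.10}$$
Also $\lambda_k\le\delta_k\le1$.

If $m\ge2$, take $\xi=z_k$ in (3.10). This gives $\lambda_k\le\|v\|$, and (3.9) follows from (3.4).

If $m=1$, let $s_l$ be the control of lock $k$. Every other old lock $j$ on $s_l$ was already open. The mapping $S_2$ leaves the coordinates $s_l$ and $y_j$ of $\bar x$ unchanged. Taking $\xi=y_j$ and $\xi=s_l$ in (3.10), we obtain
$$\sigma_j\lambda_j\le2\|v\|,\qquad\zeta_k\lambda_k\le2\|v\|+\sum_j\zeta_j\lambda_j\le2\|v\|\Big(1+\sum_j\frac{\zeta_j}{\sigma_j}\Big)\le4\|v\|,$$
where the sums run over these other locks. Now (3.9) follows from (3.6).

*Step 6. We claim that the algorithm fails almost surely.*

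Let $\mathcal S$ be the event that $\{x_n\}$ converges weakly to a point of $\Theta$. It is measurable because $H$ is separable. Fix $l$.

Suppose that some lock $k$ on $s_l$ is never opened. On $\mathcal S$ we have $s_l(x_n)\to b_k$, so the lock is eventually visited. By rule (c), $\mathbb P_l(\mathcal S)\le3/4$.

Otherwise $s_l$ receives infinitely many locks, with alternating targets. With $\mathbb P_l$-probability greater than $1/2$, two given consecutive locks are both visited while closed. By the reverse Fatou lemma, this happens for infinitely many consecutive pairs with $\mathbb P_l$-probability at least $1/2$. In that event $s_l(x_n)$ diverges, so $\mathbb P_l(\mathcal S)\le1/2$.

Thus the conditional probability of $\mathcal S$ given any finite string of tosses is at most $3/4$. Lévy's zero-one law gives $\mathbb P(\mathcal S)=0$. Hence (iii) fails. □

**Remark 3.2.** For $m=5$, the system of Step 4 is of the kind treated by (1.2). Take $S_1$ as the strict pseudocontraction, and take the $1$-inverse-strongly monotone mapping $I-P_{Q'}$ as the operator in the other four problems. Use unit step sizes, and let the bifunctions and the convex term be zero. The reduction to one mapping by a convex combination does not help, because the residuals can cancel while their errors do not.

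Taking $\omega\equiv\infty$ gives the following consequence.

**Corollary 3.3.** *Suppose that $E$ is not boundedly compact.*

*(a) Consider an algorithm that learns about $T$ only through finitely many adaptively chosen numbers $\langle Tx,h\rangle$ per iteration. There is a nonexpansive $T:E\to E$ with $F(T)\ne\emptyset$ for which it almost surely fails to converge weakly to a fixed point.*

*(b) Consider an algorithm that uses finitely many values $\Phi(x,y)$ per iteration. There is a continuous monotone bifunction $\Phi$ with $\mathrm{EP}(\Phi)\ne\emptyset$ for which it almost surely fails to converge weakly to a point of $\mathrm{EP}(\Phi)$. Moreover, $\Phi$ vanishes on the diagonal, is affine in $y$, and is weakly upper semicontinuous in $x$. Thus it satisfies conditions (A1)–(A5) of [2].*

*Proof.* The answer to the query $(1,x,\mathbb Rh)$ determines $\langle Tx,h\rangle$. So (a) follows from Steps 4–6 with $m=1$.

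For (b), an algorithm for bifunctions becomes an algorithm as in (a) when it is applied to $\Phi(x,y)=\langle x-Tx,y-x\rangle$. Take the mapping $T$ constructed against it. The choice $y=Tx$ shows that $\mathrm{EP}(\Phi)=F(T)$.

Only the weak upper semicontinuity needs proof. The projections $P_Q$ and $P_{Q'}$ act coordinatewise with summable ranges, so $T$ takes weakly convergent sequences to strongly convergent ones. Hence $\Phi(\cdot,y)$ is weakly sequentially upper semicontinuous. Its superlevel sets are bounded, because $T$ has bounded range. Since $H$ is separable, they are weakly closed. □

In particular, on such a set $E$, the resolvents in (1.2) cannot be replaced by finite inner loops based on bifunction values without losing convergence for some problem. This holds for every stopping rule.

**Remark 3.4.** Ceng and Yao [25] assumed the existence of an $\eta$-strongly convex function $K$ on $E$ whose derivative is sequentially weak-to-strong continuous. This is condition (G), which [2] avoids. For $\eta(x,y)=x-y$, it holds exactly when $E$ is boundedly compact. Indeed, if $x_n\rightharpoonup x$, then $\langle K'x_n-K'x,x_n-x\rangle\to0$, and strong convexity gives $x_n\to x$. Conversely, $K(x)=\|x\|^2/2$ works on a boundedly compact set. By Theorem 3.1 and Corollary 3.3, this condition is necessary and sufficient for solvability from scalar products alone.

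We now drop orthogonality. A *routine of relative accuracy $\sigma$* assigns to each pair $(i,x)$ a vector $v$ subject only to
$$\|v-R_ix\|\le\sigma\|R_ix\|. \tag{3.11}$$
For $\sigma\ge1$, the answer $v=0$ is always admissible and carries no information.

**Theorem 3.5.** *Let $E$, $G$, and $m$ be as in Theorem 3.1, and let $0<\sigma<1$. Consider nonexpansive systems of size $m$ and routines of relative accuracy $\sigma$.*

*(a) If $m=1$ or $E$ is boundedly compact, one deterministic algorithm converges strongly to the solution of (1.3) for all of them.*

*(b) Otherwise, for every algorithm, there are such a system and such a routine for which it almost surely fails to converge weakly to a point of $\Theta$.*

*Proof.* For $\omega(t)=\sigma t$, every $\omega$-routine satisfies (3.11). So (b) follows from Theorem 3.1. For (a), it suffices by Lemma 2.4 to give a corrector. Note that
$$(1-\sigma)\|R_ix\|\le\|v\|\le(1+\sigma)\|R_ix\|. \tag{3.12}$$

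Let $E$ be boundedly compact. For $\rho=\varepsilon,2\varepsilon,\dots$, query all the mappings on a finite $(1-\sigma)\varepsilon/4$-net in $\{x\in E:\|x-u\|\le\rho\}$. Return a point at which all answers have norm at most $(1-\sigma)\varepsilon$. Since each $R_i$ is $2$-Lipschitz, such a point exists once $\rho\ge\operatorname{dist}(u,\Theta)$. By (3.12), this is a corrector.

Now let $m=1$, and put $K=(1+\sigma)/(1-\sigma)$. Query $d_1,d_2,\dots$ in turn, with answers $v_1,v_2,\dots$. The set
$$D_j=\{b\in H:\|v_j-b\|\le\sigma\|b\|\}$$
is the closed ball with center $v_j/(1-\sigma^2)$ and radius $\sigma\|v_j\|/(1-\sigma^2)$. Any $b,b'\in D_j$ satisfy $\|b\|\le K\|b'\|$.

Let $\rho_N$ be the infimum of $\|u-p\|$ over all pairs $(S,p)$ such that $S:E\to E$ is nonexpansive, $p\in F(S)$, and $d_j-Sd_j\in D_j$ for $j\le N$. This number is determined by $u$ and the first $N$ answers. The sequence $\{\rho_N\}$ is nondecreasing, with limit $\rho\le\operatorname{dist}(u,\Theta)$.

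Stop at the first $N$ for which some $j\le N$ satisfies
$$\|v_j\|\le(1-\sigma)\varepsilon,\qquad\|d_j-u\|<K\rho_N+\varepsilon, \tag{3.13}$$
and return $d_j$. Then (2.3) holds with $C=K$.

Suppose that the procedure never stops. Choose pairs $(S_N,p_N)$ as above with $\|u-p_N\|\le\rho+1/N$. Along a diagonal subsequence, $S_Nd_j$ converges weakly for every $j$. The limits define a nonexpansive mapping from $\{d_j\}$ into $E$, which extends to a nonexpansive $S:E\to E$.

Put $R=I-S$. Then $Rd_j\in D_j$, because $D_j$ is weakly closed. For $N\ge j$, monotonicity gives
$$\langle d_j-S_Nd_j,u-d_j\rangle\le\langle d_j-S_Nd_j,u-p_N\rangle\le K\|Rd_j\|(\rho+1/N).$$
Passing to the limit and using density, we obtain
$$\langle Rx,u-x\rangle\le K\rho\|Rx\|,\quad\forall x\in E.$$
Apply this to the point $x_\mu$ with $Rx_\mu=\mu(u-x_\mu)$ given by Lemma 2.3. It follows that $\|u-x_\mu\|\le K\rho$ and $\|Rx_\mu\|\le\mu K\rho$. Since $\|v_j\|\le2\|Rd_j\|$, we may choose $\mu$ small, then $d_j$ near $x_\mu$, and then $N$ large, so that (3.13) holds. This is a contradiction. □

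Finally, we turn to the *convex feasibility problem*. With exact projections, alternating between two intersecting closed affine subspaces converges strongly, by von Neumann's theorem. An arbitrarily small relative error in just one of the two projections defeats every algorithm.

**Theorem 3.6.** *Let $E=H$, and let $M$ be a closed subspace of infinite dimension and codimension, known exactly. Let $\sigma>0$. Consider any algorithm that has access to an unknown closed affine subspace $N$ through a routine of relative accuracy $\sigma$ for $x-P_Nx$.*

*(a) There are $N$ with $M\cap N\ne\emptyset$ and such a routine for which the algorithm almost surely fails to converge weakly to a point of $M\cap N$.*

*(b) There are $N$ with $M\cap N=\{p\}$, $\|p\|\le1$, and such a routine for which the algorithm almost surely fails to converge strongly to $p$.*

*Proof.* We repeat the rounds of Step 4, with the same $L_l$ and the same opening rule, but without ranges. Choose the vectors of the coordinates $z_k$ in $M^\perp$ and all other vectors in $M$. Put
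$$\tau=\frac{\sigma}{1+\sigma},\qquad\sigma_k=2^{-k-2}\tau.$$
Within the span of the created vectors, $N$ is defined by setting the $n$th marker equal to $\gamma_n$, and by one equation for each lock $k$ on a control $s$:
$$z_k=\zeta_k(s-b_k)\quad\text{if it is closed},\qquad z_k=\zeta_k(s-b_k)+\sigma_ky_k\quad\text{if it is open}.$$
The controls and the $y_k$ are free. Queries are answered by $x-P_Nx$ for the current $N$. These answers are nonzero because of the markers.

Consider a query $x$ that has been answered by $v$. Creating a control does not change $P_Nx$. Creating a marker or a lock changes it arbitrarily little if $\gamma_n$ or $\zeta_k$ is small, since the current $N$ is finite-dimensional. Choose $0<\gamma_n\le2^{-n-2}$ and $0<\zeta_k\le2^{-k}\sigma_k$ so that these changes are at most $2^{-n-2}\tau\|v\|$ and $2^{-k-2}\tau\|v\|$, respectively, for all earlier queries.

Opening lock $k$ replaces $N$ by $N'=N+\mathbb R(w+\sigma_kw')$, where $w$ and $w'$ are the vectors of $y_k$ and $z_k$. Let $r$ and $r'$ be the distances from $x$ to $N$ and $N'$. Write $P_{N'}x=a+t(w+\sigma_kw')$ with $a\in N$. Since $w$ is orthogonal to $x$, $a$, and $w'$,
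$$r\le\|x-a\|\le\sqrt{r'^2-t^2}+\sigma_k|t|\le r'\sqrt{1+\sigma_k^2}.$$
As $N\subset N'$, it follows that
$$\|P_Nx-P_{N'}x\|^2=r^2-r'^2\le\sigma_k^2r^2. \tag{3.14}$$
By induction over the operations, $r$ never exceeds $2\|v\|$, and the total change of $P_Nx$ is at most $(\frac14+\frac14+\frac12)\tau\|v\|=\tau\|v\|$.

The final $N$ is the graph of a continuous affine mapping on the closed span of the free vectors, because all coefficients are summable. Adding the future free vectors to an intermediate $N$ does not change $P_Nx$. It turns that subspace into the graph of a partial sum of the final affine mapping. These partial sums converge uniformly on bounded sets, so the intermediate projections of $x$ converge to the final one. Hence the final residual $b=x-P_Nx$ satisfies
$$\|b-v\|\le\tau\|v\|\le\frac{\tau}{1-\tau}\|b\|=\sigma\|b\|.$$

The points of $M\cap N$ are the points of $N$ at which all $z_k$ vanish. Set each control equal to the target of its never-opened lock, or to $0$ if there is none, and put $y_k=\zeta_k(b_k-s)/\sigma_k$. This gives a point of $M\cap N$ of norm less than $1$. A never-opened lock forces $s=b_k$ on $M\cap N$. So Step 6 applies unchanged and proves (a).

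For (b), modify rule (c) as follows. When a lock belonging to the string $\pi_l$ is opened, put a permanently closed lock with target $0$ on its control. Then continue for $\pi_l$ with a newly created control, carrying a closed lock with target $L_l$. The error estimates are unaffected.

Every control now has exactly one lock that is never opened, so $M\cap N$ is a single point $p$. At most one control belonging to each string is nonzero at $p$, and $\|p\|\le1$ as before.

Fix $l$. If only finitely many locks are opened for $\pi_l$, then $\mathbb P_l(x_n\to p)\le3/4$, as in Step 6. Otherwise, with $\mathbb P_l$-probability at least $3/4$, infinitely many of the opened locks are visited while closed. The control of each such lock vanishes at $p$, so each visit gives an output with $\|x_n-p\|\ge2L_l/3$. Hence $\mathbb P_l(x_n\to p)\le1/4$. Lévy's zero-one law completes the proof. □
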